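# The Asymptotic Cost of Finite Order in Infinite-dimensional Linear Programming in $L_1(0,\infty)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear program in $L_1$ may have no optimal solution because the optimum of its relaxation, the general capacity problem, consists of point masses. On the time axis a point mass is a pure delay, which no finite-dimensional linear system produces. We determine how closely impulse responses of order $N$, with arbitrary stable complex poles, approach the optimal value. We assume $C^2$ data, a growth condition, a constraint qualification and a dual solution with finitely many contact points. Then $N^2$ times the error converges, and the limit is an explicit expression in the optimal primal and dual solutions. It follows that the least squared coefficient of variation of a matrix-exponential distribution of order $N$ is $(1+o(1))/N^2$. We also obtain the asymptotic loss of order-$N$ compensators in scalar continuous-time $L^1$ model matching without zeros on the imaginary axis or at infinity.

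**Keywords:** Infinite-dimensional linear programming, general capacity problem, $L^1$-optimal control, matrix-exponential distribution, uncertainty principle.

## 1 Introduction

Let $X=[0,\infty)$, let $Y$ be a compact subset of a Euclidean space, and let $f$, $g$, $\varphi$ be continuous real functions on $X$, $Y$, $X\times Y$. We study the linear program

$$
\text{(P):}\qquad \inf_{h\in L_1(X)}\int_X f(t)h(t)\,dt\quad\text{subject to}\quad \int_X\varphi(t,y)h(t)\,dt\ge g(y)\ \ \forall y\in Y,\qquad h\ge0,
$$

and, for finite $Y$, its signed version

$$
(\mathrm P_\pm):\qquad \inf_{h\in L_1(X)}\int_X f(t)|h(t)|\,dt\quad\text{subject to}\quad \int_X\varphi(t,y)h(t)\,dt= g(y)\ \ \forall y\in Y .
$$

Replacing $h\,dt$ by a finite measure $\mu$, nonnegative in the first case and signed in the second, gives the general capacity problem (GCAP). Its cost is $\int f\,d|\mu|$, and $V$ denotes its value. For a measure $\nu$ on $Y$ put $u_\nu(t)=\int_Y\varphi(t,y)\,d\nu(y)$. The dual problem is

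$$
\text{(DGCAP):}\qquad \max_\nu\int_Y g\,d\nu\quad\text{subject to}\quad
\begin{cases}u_\nu\le f,\ \ \nu\ge0&\text{for (P)},\\ |u_\nu|\le f&\text{for }(\mathrm P_\pm).\end{cases}
$$

The *contact set* of $\nu$ is the set of $t$ at which the constraint on $u_\nu$ is active.

Let $\mathcal E_N$ be the set of real functions on $X$ whose Laplace transform is rational and strictly proper, with at most $N$ poles counted with multiplicity, all in $\operatorname{Re}s<0$. These are the impulse responses of stable systems of order at most $N$. Let $\mathcal R_N$ be the set of measures $c\,\delta_0+h\,dt$ with $c\in\mathbb R$ and $h\in\mathcal E_N$. We write $V_N$ for the infimum of the cost over feasible $h\in\mathcal E_N$, and $V_N^0$ for its infimum over feasible $\mu\in\mathcal R_N$. Thus $V\le V_N^0\le V_N$.

The capacity problem is treated in Anderson and Nash [2] and Lai and Wu [16]. Ito, Wu, Shiu and Teo [15] considered (P) on compact sets. In their examples the infimum is not attained, and they approach it by putting narrow rectangular pulses on the atoms of a discrete measure. One of the applications they name is the $L^1$-optimal control problem of Dahleh and Pearson [9], whose optimal response is a finite sum of delayed impulses. There a rectangular pulse is no easier to implement than an impulse, and the resource that matters is the order of the compensator. Ohta, Maeda and Kodama [17] and Blanchini and Sznaier [6] constructed rational compensators that approach the optimum. To our knowledge, the best performance at order $N$ has not been determined asymptotically.

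The case of one atom is a known problem in applied probability. A probability density in $\mathcal E_N$ is called *matrix-exponential* of order at most $N$. Let $s_N$ be the infimum of variance divided by squared mean over these densities. For the subclass of phase-type densities the answer is $1/N$, by Aldous and Shepp [1]. Computations by Éltető, Rácz and Telek [10] suggested $s_N\approx2/N^2$, and those of Horváth, Horváth and Telek [14] suggested a slightly faster decay. Recently Battagliola and Peralta solved the problem for real poles [4]. They also used equally spaced poles on a vertical line to obtain $\limsup N^2s_N\le1$ [5]. We prove that no arrangement of poles improves this constant.

The following conditions are in force in Sections 2 and 3.

**Assumption 1.** The function $f$ is $C^2$, has at most polynomial growth, and satisfies $\inf f>0$. The derivatives $\partial_t\varphi$ and $\partial_t^2\varphi$ are continuous on $X\times Y$, and $\max_y|\varphi(t,y)|/f(t)\to0$ as $t\to\infty$. For (P), some $h_0\ge0$ of finite cost satisfies all the integral constraints strictly. For $(\mathrm P_\pm)$, the functions $\varphi(\cdot,y)$, $y\in Y$, are linearly independent.

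**Assumption 2.** Some optimal solution $\nu_0$ of (DGCAP) has a finite contact set.

Assumption 2 follows from Assumption 1 when $f$ and the $u_\nu$ are real analytic on $X$. Indeed, the dual optimum is attained (Lemma 2.1(b)), and $f\pm u_\nu$ is positive for large $t$.

Fix a set $Z=\{0=t_0<t_1<\dots<t_k\}$, $k\ge1$, containing the contact set of $\nu_0$, and put $\Delta_j=t_j-t_{j-1}$. For $\mu=\sum_{j=0}^k m_j\delta_{t_j}$ define

$$
a_j(\mu,\nu)=\tfrac12\big(|m_j|f''(t_j)-m_ju_\nu''(t_j)\big),\qquad j=1,\dots,k .
$$

For $a\in[0,\infty)^k$, let $A$ be the least concave majorant of the points $(0,0)$ and $(t_j,a_1+\dots+a_j)$, and set

$$
\Lambda(a)=\Big(\int_0^{t_k}A'(t)^{1/3}\,dt\Big)^3 .
$$

Our main result, Theorem 3.2, states that under Assumptions 1 and 2

$$
\lim_{N\to\infty}N^2(V_N-V)=\min_{\mu}\max_{\nu}\Lambda\big(a(\mu,\nu)\big),\tag{1}
$$

where $\mu$ and $\nu$ range over the optimal solutions of (GCAP) and (DGCAP). Neither solution has to be unique. Section 2 proves the lower bound, Section 3 constructs responses that attain it, and Section 4 gives the applications.

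## 2 Lower bound for the error

Let $\mathcal H_N$ be $\mathcal E_N$ for $(\mathrm P_\pm)$, and the set of nonnegative members of $\mathcal E_N$ for (P). The union $\mathcal H=\bigcup_N\mathcal H_N$ is a convex cone. Let $D$ be the optimal set of (DGCAP), and define the Lagrangian

$$
L(\mu,\nu)=\int f\,d|\mu|-\int u_\nu\,d\mu+\int g\,d\nu .
$$

We use Fan's minimax theorem [11] in the following form. If $C$ is convex, $K$ is compact and convex, and $F:C\times K\to\mathbb R$ is convex in the first variable and continuous and concave in the second, then $\inf_C\max_KF=\max_K\inf_CF$.

We say that measures $\mu_N$ *concentrate on $Z$* if their total variations are bounded and $|\mu_N|(X\setminus U)\to0$ for every neighborhood $U$ of $Z$. We fix disjoint intervals $U_j$ that are neighborhoods of the $t_j$ in $X$.

**Lemma 2.1.** *There are an integer $N_0$ and a weak\* compact convex set $K$ of measures on $Y$, nonnegative in the case of (P), with the following properties.*

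*(a) $V_{N+N_0}\le\max_{\nu\in K}L(h,\nu)$ for every $h\in\mathcal H_N$.*

*(b) $V_N\to V$. The set $D$ is a nonempty compact convex subset of $K$. The function $d(\nu)=\inf_{p\in\mathcal H}L(p,\nu)$ has maximum $V$ on $K$, attained exactly on $D$.*

*(c) Every sequence of feasible measures whose costs tend to $V$ concentrates on $Z$, and a subsequence converges weakly to an optimal measure. In particular, optimal measures exist and are supported on $Z$.*

*Proof.* The Erlang densities with mean $t>0$ belong to $\mathcal H$. As their order grows they converge to $\delta_t$, together with all their moments.

For (P), approximate $h_0$ first by finitely many point masses and then by Erlang densities. This gives $p_0\in\mathcal H$ and $r>0$ with $\int\varphi(t,y)p_0(t)\,dt\ge g(y)+r$ on $Y$. Put $R=r^{-1}\int fp_0$ and $K=\{\nu\ge0:\nu(Y)\le R\}$. If $e\ge0$ is the largest constraint violation of $h\in\mathcal H_N$, then $(rh+ep_0)/(r+e)$ is feasible. Its cost is at most $\int fh+Re=\max_KL(h,\cdot)$. A dual feasible $\nu$ with $\int g\,d\nu\ge0$ satisfies $0\le\int fp_0-r\nu(Y)$. Since $\nu=0$ is dual feasible, the dual problem may be restricted to $K$ without losing any optimal solution.

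For $(\mathrm P_\pm)$, no nontrivial combination of the $\varphi(\cdot,y)$ annihilates all Erlang densities. Hence there are $p_y\in\mathcal H$ with $\int\varphi(t,y')p_y(t)\,dt=\delta_{yy'}$. Put $R=\max_y\int f|p_y|$ and $K=[-R,R]^Y$. If $e_y=g(y)-\int\varphi(t,y)h(t)\,dt$, then $h+\sum_ye_yp_y$ is feasible and has cost at most $\max_KL(h,\cdot)$. Every dual feasible $\nu$ lies in $K$, because $\nu_y=\int u_\nu p_y$. This proves (a) in both cases.

If $\nu\in K$ is dual feasible, then $d(\nu)=\int g\,d\nu$. Otherwise, large multiples of Erlang densities show that $d(\nu)=-\infty$. Part (a), the minimax theorem and weak duality give

$$
V\le\lim_NV_N\le\inf_{\mathcal H}\max_KL=\max_Kd\le V .
$$

Since $d$ is concave and upper semicontinuous, (b) follows.

For feasible $\mu=\mu^+-\mu^-$ and $\nu\in D$ we have $V=\int g\,d\nu\le\int u_\nu\,d\mu$. Therefore

$$
\int f\,d|\mu|-V\ \ge\ \int(f-u_\nu)\,d\mu^++\int(f+u_\nu)\,d\mu^- ,\tag{2}
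$$

where the last term is absent for (P). Take $\nu=\nu_0$. Outside any neighborhood $U$ of $Z$, the integrands in (2) are bounded below by a positive multiple of $f$. Thus $\int_{X\setminus U}f\,d|\mu_N|\to0$ along a minimizing sequence. The total variations are bounded because $\inf f>0$. Along a subsequence $\mu_N(U_j)\to m_j$ for all $j$. The limit $\sum m_j\delta_{t_j}$ is feasible because $|\varphi|\le Cf$, and its cost is at most $V$. □

Let $\mu$ be optimal, $\nu\in D$ and $m_j\ne0$. By (2), the nonnegative function $f-\operatorname{sgn}(m_j)u_\nu$ vanishes at $t_j$. Hence $a_j(\mu,\nu)\ge0$ for $j\ge1$, and the right side of (1) is well defined.

For a finite measure $\rho$ on $\mathbb R$ write $\hat\rho(\xi)=\int e^{i\xi u}d\rho(u)$ and $\Omega(\rho)=\{\xi:\hat\rho(\xi)\ne0\}$. Bohman [7] found the least variance of a probability measure whose transform vanishes outside a given interval. The next lemma shows that only the Lebesgue measure of $\Omega(\rho)$ matters. We need this because the poles of a response may lie anywhere.

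**Lemma 2.2.** *Let $\rho$ be a probability measure on $\mathbb R$ with $\sigma^2=\int u^2d\rho<\infty$. Then*

$$
\operatorname{Re}\hat\rho(\xi)\ge\cos(\sigma\xi)\quad\text{for }\sigma|\xi|\le\pi,\tag{3}
$$

*and $|\Omega(\rho)|\ge2\pi/\sigma$. If $\sigma>0$ and $|\Omega(\rho)|=2\pi/\sigma$, then $\Omega(\rho)\subset[-\pi/\sigma,\pi/\sigma]$.*

*Proof.* The function equal to $\cos\sqrt x$ on $[0,\pi^2]$ and to $-1$ for $x\ge\pi^2$ is convex and lies below $\cos\sqrt x$. Jensen's inequality gives (3). If $\sigma=0$ then $\Omega(\rho)=\mathbb R$, so let $\sigma>0$. Put $\ell=\pi/\sigma$ and $\Omega=\Omega(\rho)$. The set $\Omega$ is open and symmetric, and it contains $[0,\ell/2)$ by (3).

We claim that all but countably many $T\in(0,\ell)$ have a positive integer multiple in $\Omega$. The function $\hat\rho$ is $C^2$, and a differentiable function has zero derivative at all but countably many of its zeros. So $\hat\rho''$ vanishes at all but countably many zeros of $\hat\rho$. After discarding countably many $T$, a number $T$ with no multiple in $\Omega$ therefore satisfies $\hat\rho(nT)=\hat\rho''(nT)=0$ for all integers $n\ne0$. For each trigonometric polynomial $p$ of period $2\pi/T$ and mean $\bar p$, this gives

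$$
\int p\,d\rho=\bar p,\qquad\int u^2p\,d\rho=\sigma^2\bar p.\tag{4}
$$

By uniform approximation, (4) holds for all continuous $p$ of that period. Take a nonzero $p\ge0$ supported within $\varepsilon$ of the odd multiples of $\pi/T$. Then $\sigma\ge\pi/T-\varepsilon$, and letting $\varepsilon\to0$ gives $T\ge\ell$. This proves the claim.

Now average over $T\in(\ell/2,\ell)$:

$$
\frac\ell2\le\sum_{n\ge1}\frac1n\Big|\Omega\cap\Big(\frac{n\ell}2,n\ell\Big)\Big|=\int_{\Omega\cap(\ell/2,\infty)}w(\xi)\,d\xi,\qquad w(\xi)=\sum_{\xi/\ell<n<2\xi/\ell}\frac1n .
$$

If $m$ is the least integer greater than $\xi/\ell$, the last sum involves only $n\in\{m,\dots,2m-1\}$. Hence $w\le1$, with strict inequality for $\xi\ge\ell$. It follows that $|\Omega\cap(\ell/2,\infty)|\ge\ell/2$, and so $|\Omega|\ge2\ell$. In the case of equality the open set $\Omega\cap(\ell,\infty)$ has measure zero, so it is empty. □

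The next lemma bounds the spectrum that $N$ poles can support. Each frequency is charged the longest delay at which it is used. A related dependence on the longest delay appears in the asymptotics of Hankel singular values found by Glover, Lam and Partington [13].

**Lemma 2.3.** *Let $\mu_N\in\mathcal R_N$, for $N$ in an infinite set, concentrate on $Z$. Let $I\subset\{1,\dots,k\}$. Suppose that for each $j\in I$ the image of $\mu_N|_{U_j}$ under $t\mapsto N(t-t_j)$ converges, against bounded continuous functions, to a nonzero multiple of a probability measure $\rho_j$. Put*

$$
\tau(\eta)=\max\big(\{0\}\cup\{t_j:j\in I,\ \eta\in\Omega(\rho_j)\}\big).
$$

*Then $\int_{\mathbb R}\tau(\eta)\,d\eta\le2\pi$.*

*Proof.* Let $F_N$ be the Laplace transform of $\mu_N$, with poles $-z_1,\dots,-z_n$, where $n\le N$. Define

$$
B_N(s)=\prod_{r=1}^n\frac{s-z_r}{s+\bar z_r},\qquad W_N(s)=B_N(s)F_N(-s).
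$$

Both functions are analytic and bounded in the closed right half-plane. There $|B_N|\le1$ and, by the maximum principle, $|W_N|\le\|\mu_N\|$. For $\alpha,\alpha'\ge0$ we have $\int_{\mathbb R}\log\frac{\alpha^2+\xi^2}{\alpha'^2+\xi^2}\,d\xi=2\pi(\alpha-\alpha')$. Hence

$$
\int_{\mathbb R}-\log|B_N(1+iN\eta)|\,d\eta=\frac{2\pi}N\sum_{r=1}^n\min(1,\operatorname{Re}z_r)\le2\pi .
$$

The integrand is nonnegative. By Fatou's lemma it suffices to show that, for $j\in I$ and $\eta\in\Omega(\rho_j)$,

$$
\limsup_N|B_N(1+iN\eta)|\le e^{-t_j}.\tag{5}
$$

Take a subsequence realizing the upper limit. Functions in $H^\infty$ of the half-plane are the Poisson integrals of their boundary values, and those boundary values form a weak\* closed subspace of $L^\infty$ [12]. So we may assume that $B_N(\cdot+iN\eta)$ and $W_N(\cdot+iN\eta)$ converge to functions $B,W\in H^\infty$, weak\* on the axis and pointwise in the half-plane. We may also assume that the limits

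$$
c_l=\lim_N\int_{U_l}e^{iN\eta t}\,d\mu_N(t),\qquad l=0,\dots,k,
$$

exist. Since $|c_j|$ is a nonzero multiple of $|\hat\rho_j(\eta)|$, we have $c_j\ne0$. Concentration on $Z$ implies that $F_N(-i\xi-iN\eta)\to\sum_lc_le^{i\xi t_l}$ pointwise and boundedly in $\xi$. Consequently

$$
W(i\xi)=B(i\xi)\sum_lc_le^{i\xi t_l}\quad\text{a.e.}
$$

Let $q\ge j$ be the largest index with $c_q\ne0$. Then

$$
e^{-st_q}W(s)=B(s)\sum_{l\le q}c_le^{-s(t_q-t_l)}\qquad(\operatorname{Re}s>0),
$$

because both sides belong to $H^\infty$ and have the same boundary values. For large $\operatorname{Re}s$ the sum has modulus at least $|c_q|/2$. It follows that $e^{st_q}B(s)$ is bounded in the whole half-plane. Its boundary modulus is at most one, so $|B(1)|\le e^{-t_q}\le e^{-t_j}$. This is (5). □

Let $\mathcal B$ be the set of vectors $b$ with $b_1\ge\dots\ge b_k>0$ and $\sum_j\Delta_jb_j<1$. Minimization over $\mathcal B$ leads to a concave majorant in the manner familiar from isotonic regression [3].

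**Lemma 2.4.** *For $a\in[0,\infty)^k$ we have $\Lambda(a)=\inf_{b\in\mathcal B}\sum_ja_jb_j^{-2}$.*

*Proof.* Let $d_1\ge\dots\ge d_k\ge0$ be the slopes of $A$ on the intervals $(t_{j-1},t_j)$. Summation by parts gives

$$
\sum_ja_jb_j^{-2}-\sum_j\Delta_jd_jb_j^{-2}=\sum_{j<k}\big(A(t_j)-a_1-\dots-a_j\big)\big(b_{j+1}^{-2}-b_j^{-2}\big)\ge0 .
$$

By Hölder's inequality,

$$
\Lambda(a)=\Big(\sum_j\Delta_jd_j^{1/3}\Big)^3\le\Big(\sum_j\Delta_jd_jb_j^{-2}\Big)\Big(\sum_j\Delta_jb_j\Big)^2 .
$$

This proves one inequality. For the other, take $b_j$ proportional to $(d_j+\varepsilon)^{1/3}$, with $\sum\Delta_jb_j=1-\varepsilon$. Then $b_j\ne b_{j+1}$ only at corners of $A$, where $A(t_j)=a_1+\dots+a_j$. The difference in the first display therefore vanishes, and $\sum a_jb_j^{-2}\to\Lambda(a)$ as $\varepsilon\to0$. □

**Theorem 2.5.** *Let Assumptions 1 and 2 hold. Let $\mu_N\in\mathcal R_N$ be feasible, for $N$ in an infinite set, and suppose that $N^2(\int f\,d|\mu_N|-V)\to E<\infty$. Then there is an optimal measure $\mu$ such that $E\ge\Lambda(a(\mu,\nu))$ for every $\nu\in D$.*

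*Proof.* By Lemma 2.1(c), we may assume that the $\mu_N$ concentrate on $Z$ and converge to an optimal measure $\mu=\sum m_j\delta_{t_j}$. Fix $\nu\in D$. Write $a_j=a_j(\mu,\nu)$ and $I=\{j\ge1:a_j>0\}$.

Let $j\in I$ and suppose that $m_j>0$; the other sign is symmetric. Near $t_j$, the function $f+u_\nu$ is bounded below by a positive constant, and $f-u_\nu\ge c(t-t_j)^2$ with $c>0$. By (2) and concentration, $\mu_N^-(U_j)\to0$, and the images of $\mu_N^+|_{U_j}$ under $t\mapsto N(t-t_j)$ are tight.

Passing to a subsequence, we obtain probability measures $\rho_j$, $j\in I$, as in Lemma 2.3. Let $\sigma_j^2=\int u^2d\rho_j$. The functions $N^2(f-\operatorname{sgn}(m_j)u_\nu)(t_j+u/N)$ converge locally uniformly to $a_ju^2/|m_j|$. The integrands in (2) are nonnegative, so

$$
E\ge\sum_{j\in I}a_j\sigma_j^2 .
$$

In particular, each $\sigma_j$ is finite. It is also positive, by Lemmas 2.2 and 2.3.

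Put $b_j=\max\{1/\sigma_l:l\in I,\ l\ge j\}$, with $b_j=0$ if there is no such $l$. Lemmas 2.3 and 2.2 give

$$
2\pi\ge\int\tau=\sum_{j=1}^k\Delta_j\Big|\bigcup_{l\in I,\ l\ge j}\Omega(\rho_l)\Big|\ge2\pi\sum_{j=1}^k\Delta_jb_j .
$$

Hence the vector with entries $(1-2\varepsilon)b_j+\varepsilon/t_k$ lies in $\mathcal B$ for small $\varepsilon>0$. Applying Lemma 2.4 and letting $\varepsilon\to0$, we get

$$
\Lambda(a)\le\sum_{j\in I}a_jb_j^{-2}\le\sum_{j\in I}a_j\sigma_j^2\le E.\qquad\square
$$

## 3 Construction of asymptotically optimal responses

For one atom, a good response is a damped periodic pulse whose period is slightly longer than the delay. This is the device of [10, 14, 5]. For several atoms we divide the frequency axis into bands and give each band its own period, so that the pulses share their poles.

**Algorithm 3.1.** Response of order $N$ for $\mu=\sum_{j=0}^km_j\delta_{t_j}$ and $b\in\mathcal B$.

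**Step 1** Choose $\theta>1$ and $\delta>0$, independent of $N$, such that

$$
\theta^2\sum_j\Delta_jb_j+\frac{\theta\delta}\pi\sum_jt_j<1.\tag{6}
$$

Choose an even Schwartz function $\kappa\ge0$ with $\int\kappa=\int u^2\kappa=1$ and $\operatorname{supp}\hat\kappa\subset[-\theta\pi,\theta\pi]$.

**Step 2** Put $\beta=(10/t_1)\log N$ and $e_2(x)=1+x+x^2/2$. For $j=1,\dots,k$ define the nonnegative pulse

$$
\Psi_j(t)=e_2\big(\beta(t-t_j)\big)\,Nb_j\,\kappa\big(Nb_j(t-t_j)\big).
$$

**Step 3** For $l=1,\dots,k$ choose a smooth even function $\omega_l$, independent of $N$, equal to $1$ for $|\eta|\le\theta\pi b_l$ and to $0$ for $|\eta|\ge\theta\pi b_l+\delta$. Set $\omega_{k+1}=0$, $b_{k+1}=0$ and $\chi_l=\omega_l-\omega_{l+1}$. For $l\ge j$ define $\Psi_{jl}$ by $\hat\Psi_{jl}(\xi)=\chi_l(\xi/N)\hat\Psi_j(\xi)$.

**Step 4** Output, for $t\ge0$,

$$
h_N(t)=\sum_{1\le j\le l\le k}m_je^{-\beta(t-t_j)}\sum_{n\in\mathbb Z}\Psi_{jl}(t-n\theta t_l)+m_0N^3e^{-N^3t}+N^{-3}e^{-t}.
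$$

**Remark 1.** The function $\kappa$ in Step 1 exists. On $(-\theta\pi/2,\theta\pi/2)$ the first Dirichlet eigenvalue is $\theta^{-2}<1$, and the first eigenfunction is even. So there is a nonzero real even $\zeta\in C_c^\infty(-\theta\pi/2,\theta\pi/2)$ with $\|\zeta'\|_2\le\|\zeta\|_2$. Contracting its support if necessary, we obtain equality. Then $\kappa=|\hat\zeta|^2/\|\hat\zeta\|_2^2$ has the required properties.

**Lemma 3.1.** *For large $N$ we have $h_N\in\mathcal E_N$, and $h_N\ge0$ if $\mu\ge0$. Uniformly in $\nu\in K$,*

$$
L(h_N,\nu)\le L(\mu,\nu)+N^{-2}\sum_{j=1}^ka_j(\mu,\nu)b_j^{-2}+o(N^{-2}).\tag{7}
$$

*Proof.* We first count the poles. The support of $\chi_l$ lies in two intervals of total length $2\theta\pi(b_l-b_{l+1})+2\delta$. By Poisson summation, the sum over $n$ in Step 4 is a real trigonometric polynomial. Its frequencies lie in

$$
\frac{2\pi}{\theta t_l}\mathbb Z\cap N\operatorname{supp}\chi_l ,
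$$

a set that does not depend on $j$ and has at most $N\theta^2t_l(b_l-b_{l+1})+N\theta\delta t_l/\pi+2$ elements. Since $\sum_lt_l(b_l-b_{l+1})=\sum_l\Delta_lb_l$, condition (6) shows that $h_N$ has at most $N$ poles when $N$ is large.

Next we discard the periodic copies. Multiplication by a polynomial does not enlarge the support of a Fourier transform, so $\hat\Psi_j$ is supported in $|\xi|\le\theta\pi Nb_j$. Since $\sum_{l\ge j}\chi_l=\omega_j$, it follows that $\sum_{l\ge j}\Psi_{jl}=\Psi_j$. The functions $u\mapsto N^{-1}\Psi_{jl}(t_j+u/N)$ form a bounded family in the Schwartz space. Thus for every $q$,

$$
|\Psi_{jl}(t)|\le C_qN(1+N|t-t_j|)^{-q}.\tag{8}
$$

Consider the terms with $n\ne0$ in Step 4. They are centered at the points $t_j+n\theta t_l$, which lie outside $(-(\theta-1)t_1,\ t_j+t_1)$.

- For $0\le t\le t_j+t_1/2$, their sum is smaller than every power of $1/N$ by (8). The factor $e^{-\beta(t-t_j)}$ is at most $N^{10t_k/t_1}$.
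- For $t\ge t_j+t_1/2$, their sum is $O(N)$, and $e^{-\beta(t-t_j)}\le CN^{-5}e^{-t}$.

Put $G_j(t)=e^{-\beta(t-t_j)}\Psi_j(t)\ge0$. For large $N$ we conclude that

$$
h_N=\sum_{j=1}^km_jG_j+m_0N^3e^{-N^3t}+r_N,\qquad0\le r_N(t)\le2N^{-3}e^{-t}.\tag{9}
$$

In particular, $h_N\ge0$ if $\mu\ge0$.

Finally, let $\psi$ be $f$ or one of the $u_\nu$, $\nu\in K$. These functions have a common polynomial bound. On compact sets they are bounded in $C^2$ and their second derivatives are equicontinuous. We claim that, uniformly in $\psi$,

$$
\int_0^\infty\psi G_j=\psi(t_j)+\frac{\psi''(t_j)}{2N^2b_j^2}+o(N^{-2}).\tag{10}
$$

On $\{t\ge0:|t-t_j|>N^{-1/2}\}$ we have $G_j(t)\le C_qN^{-q}e^{-t}$ for every $q$, so this set is negligible. On its complement, $x=\beta(t-t_j)$ is uniformly small and $e^{-x}e_2(x)=1+O(|x|^3)$. Replacing this factor by $1$ changes the integral by $O(\beta^3N^{-3})$. Taylor's formula and the moments of $\kappa$ now give (10).

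The last two terms in (9) contribute $m_0\psi(0)+O(N^{-3})$ to $\int\psi h_N$. Apply these expansions with $\psi=u_\nu$, and apply them with $\psi=f$ to the bound

$$
|h_N|\le\sum_j|m_j|G_j+|m_0|N^3e^{-N^3t}+r_N .
$$

This yields (7). □

The function $h_N$ may violate the constraints by $O(N^{-2})$, which is the size of the error we are measuring. We must therefore restore feasibility at the least possible cost. This is where the maximum over dual solutions enters, as it does in the usual formula for the directional derivative of a value function [8].

**Theorem 3.2.** *Let (P) or $(\mathrm P_\pm)$ satisfy Assumptions 1 and 2. Then*

$$
\lim_{N\to\infty}N^2(V_N-V)=\lim_{N\to\infty}N^2(V_N^0-V)=\min_\mu\max_{\nu\in D}\Lambda\big(a(\mu,\nu)\big),
$$

*where $\mu$ ranges over the optimal solutions of (GCAP).*

*Proof.* Fix an optimal $\mu$ and a number $c>\max_{\nu\in D}\Lambda(a(\mu,\nu))$. The maximum exists because, by Lemma 2.4, the function is upper semicontinuous on $D$. In the variables $v_j=b_j^{-2}$, the set $\mathcal B$ becomes

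$$
\Big\{v:0<v_1\le\dots\le v_k,\ \sum_j\Delta_jv_j^{-1/2}<1\Big\},
$$

which is convex. Lemma 2.4 and the minimax theorem therefore give $b\in\mathcal B$ such that the continuous affine function

$$
\alpha(\nu)=\sum_ja_j(\mu,\nu)b_j^{-2},\qquad\nu\in K,
$$

is less than $c$ on $D$.

The compact set $\{\nu\in K:\alpha(\nu)\ge c\}$ is disjoint from $D$. By Lemma 2.1(b) and upper semicontinuity, $d-V$ is bounded above on that set by a negative constant. Hence $\max_K\,[\alpha+\lambda(d-V)]<c$ for some $\lambda>0$. A second application of the minimax theorem gives one function $p\in\mathcal H$ with

$$
\alpha(\nu)+\lambda\big(L(p,\nu)-V\big)<c\qquad\forall\nu\in K.\tag{11}
$$

Let $h_N$ be the output of Algorithm 3.1, and put $h=(1-\lambda N^{-2})h_N+\lambda N^{-2}p$. For large $N$, $h$ belongs to $\mathcal H_{N+N_1}$, where $N_1$ is the order of $p$. Feasibility of $\mu$ gives $L(\mu,\nu)\le V$ on $K$. By convexity of $L$ in its first variable, (7) and (11),

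$$
\max_{\nu\in K}L(h,\nu)\le V+\frac{c+o(1)}{N^2}.
$$

By Lemma 2.1(a), the same bound holds for $V_{N+N_0+N_1}$. Thus, for every optimal $\mu$,

$$
\limsup_NN^2(V_N-V)\le\max_{\nu\in D}\Lambda(a(\mu,\nu)).
$$

Conversely, choose feasible $\mu_N\in\mathcal R_N$ with cost at most $V_N^0+N^{-3}$. Apply Theorem 2.5 along a subsequence realizing $\liminf N^2(V_N^0-V)$. It gives an optimal $\mu$ for which this lower limit is at least $\max_{\nu\in D}\Lambda(a(\mu,\nu))$. Since $V_N^0\le V_N$, both limits exist, the minimum is attained, and the three quantities agree. □

**Remark 2.** The limit is positive exactly when every optimal measure has an atom at some $t_j>0$ where, for some $\nu\in D$, the function $f-\operatorname{sgn}(m_j)u_\nu$ has positive second derivative. An atom at $t=0$ contributes nothing.

## 4 Applications and examples

We begin with the least variable matrix-exponential distribution. The exponent $2$ has an elementary proof, given in (a). The new content of (b) is the lower bound with the sharp constant, since the upper bound is due to [5].

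**Theorem 4.1.**

*(a) $s_N\ge1/(4N^2)$ for every $N\ge1$.*

*(b) $\lim_{N\to\infty}N^2s_N=1$.*

*(c) Let $T_N$ have a density in $\mathcal E_N$ and mean one, and suppose that $N^2\operatorname{Var}T_N\to1$. Then $N(T_N-1)$ converges in distribution to the law with density*

$$
\kappa_*(u)=\frac{4\cos^2(\pi u/2)}{\pi^2(u^2-1)^2}.
$$

*Proof.* (a) The class $\mathcal E_N$ is invariant under scaling of time. Suppose that $T$ has a density in $\mathcal E_N$, mean one and standard deviation $\sigma<1/(2N)$. Let $F$ be its Laplace transform. Applying (3) to $T-1$ gives $(-1)^n\operatorname{Re}F(in\pi)>0$ for $n=0,\dots,N$. So $\operatorname{Re}F(i\xi)$ has at least $N$ positive zeros. But its numerator is a nonzero even polynomial in $\xi$ of degree less than $2N$, a contradiction.

(b) Apply Theorem 3.2 to (P) with $f(t)=1+(t-1)^2$ and the single constraint $\int h\ge1$. The unique optimal solutions are $\mu=\delta_1$ and $\nu=1$. Hence $V=1$ and $t_1=a_1=\Lambda(a)=1$. On the other hand, minimizing $\mathbb E(cT-1)^2$ over the scale $c>0$ shows that $V_N=1+s_N/(1+s_N)$. The assertion follows.

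(c) The laws of $N(T_N-1)$ are tight. A weak limit point $\rho$ has second moment $\sigma^2\le1$. Lemma 2.3, with $k=1$ and $t_1=1$, gives $|\Omega(\rho)|\le2\pi$. By Lemma 2.2, $\sigma=1$ and $\Omega(\rho)\subset[-\pi,\pi]$.

It remains to identify $\rho$ with the extremal law of Bohman [7]. It has an entire density $\kappa$ with $|\kappa(z)|\le Ce^{\pi|\operatorname{Im}z|}$, and (4) holds with $T=\pi$. Thus $\int(u^2-1)p(u)\kappa(u)\,du=0$ for every continuous $p$ of period $2$. Let $p\ge0$ have mean one and concentrate at the odd integers. The contributions near $\pm1$ tend to zero and all the others are nonnegative. Hence $\kappa$ vanishes at $\pm3,\pm5,\dots$. These zeros are at least double because $\kappa\ge0$.

The function $(z^2-1)^2\kappa(z)/\cos^2(\pi z/2)$ is therefore entire. It is $O(n^4)$ on the boundary of the square $|\operatorname{Re}z|,|\operatorname{Im}z|\le2n$, so it is a polynomial. It is constant because $u^2\kappa(u)$ is integrable. Normalization gives $\kappa=\kappa_*$. □

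We turn to the problem of Dahleh and Pearson [9]. For a stable proper rational function $\Phi$, let $\|\Phi\|$ be the total variation of its impulse response, that is, its peak-to-peak gain. The degree of $\Phi$ is its number of poles.

**Theorem 4.2.** *Let $H$ and $U$ be scalar, real, stable, proper rational functions. Suppose that $U$ has a zero in $\operatorname{Re}s>0$, and none on the imaginary axis or at infinity. Let $\gamma_N$ be the infimum of $\|H-UQ\|$ over real, stable, proper rational $Q$ of degree at most $N$, and let $\gamma=\lim\gamma_N$. Consider $(\mathrm P_\pm)$ with $f=1$ and the constraints*

$$
\int t^le^{-zt}\,d\mu(t)=(-1)^lH^{(l)}(z),\tag{12}
$$

*where $z$ runs over the zeros of $U$ in $\operatorname{Re}s>0$ and $0\le l<\operatorname{mult}(z)$. Then $\gamma=V$, and*

$$
\lim_{N\to\infty}N^2(\gamma_N-\gamma)=\min_\mu\max_\nu\Lambda(a(\mu,\nu)),\qquad a_j(\mu,\nu)=\tfrac12|m_ju_\nu''(t_j)|,
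$$

*where $\mu$ and $\nu$ range over the optimal primal and dual solutions.*

*Proof.* Keep one zero from each conjugate pair and split (12) into real and imaginary parts, omitting the imaginary parts for real $z$. The resulting constraint functions are linearly independent, analytic, and tend to zero. So Assumptions 1 and 2 hold.

A real, stable, proper rational $\Phi$ has the form $H-UQ$, with $Q$ stable and proper, exactly when its impulse response satisfies (12). The degrees of $\Phi$ and $Q$ differ by at most $n_0=\deg H+\deg U$. Hence $V^0_{N+n_0}\le\gamma_N\le V^0_{N-n_0}$, and Theorem 3.2 applies. □

**Example 1.** Consider the plant $P(s)=(s-1)/(s-2)$ with a controller $C$. We minimize the peak-to-peak gain of the sensitivity $S=1/(1+PC)$. Internal stability requires that $S$ be stable and proper, with $S(1)=1$ and $S(2)=0$. This is Theorem 4.2 with

$$
H(s)=-\frac{2(s-2)}{s+1},\qquad U(s)=\frac{(s-1)(s-2)}{(s+1)^2}.
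$$

Well-posedness also requires $S(\infty)\ne0$, which can be arranged by adding an arbitrarily small constant to $Q$. The orders of $C=(1-S)/(PS)$ and $Q$ differ by a bounded amount.

Put $t_1=\log(1+\sqrt2)$, and let

$$
\mu=-\tfrac1{\sqrt2}\,\delta_0+\Big(2+\tfrac3{\sqrt2}\Big)\delta_{t_1},\qquad u_\nu(t)=1-(1-e^{t_1-t})^2 .
$$

Both are feasible, and both have value $2+2\sqrt2$. The measure is unique because the contact set is $\{0,t_1\}$. The dual solution is determined by $u_\nu(t_1)=1$ and $u_\nu'(t_1)=0$. Since $u_\nu''(t_1)=-2$, the best gain attainable by stabilizing controllers of order at most $N$ is

$$
2+2\sqrt2+\frac{(2+3/\sqrt2)\log^2(1+\sqrt2)+o(1)}{N^2}.
$$

The constant in the numerator is approximately $3.2015$.

**Example 2.** Let $m_1,m_2>0$, and consider

$$
\inf_{h\ge0}\int_0^\infty\big(1+(t-1)^2(t-2)^2\big)h(t)\,dt\quad\text{subject to}\quad\int_0^\infty(2-t)h\,dt\ge m_1,\quad\int_0^\infty(t-1)h\,dt\ge m_2 .
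$$

The unique optimal solutions are $\mu=m_1\delta_1+m_2\delta_2$ and $\nu=(1,1)$. Thus $V=m_1+m_2$ and $a=(m_1,m_2)$, and Theorem 3.2 gives

$$
\lim_{N\to\infty}N^2(V_N-V)=\begin{cases}(m_1^{1/3}+m_2^{1/3})^3,&m_1\ge m_2,\\ 4(m_1+m_2),&m_1\le m_2.\end{cases}
$$

When $m_1\le m_2$, the poles needed for the later pulse also produce the earlier one. When $m_1>m_2$, it pays to sharpen the earlier pulse with a second, more widely spaced family of poles.

## 5 Conclusion

Under Assumptions 1 and 2, the asymptotic cost of restricting a linear program in $L_1(0,\infty)$ to responses of order $N$ is determined by the optimal atoms and the curvature of the dual slack functions. The lower bound allows arbitrary stable poles. It is attained using finitely many arithmetic progressions of poles on one vertical line, together with a bounded number of others.

The results concern scalar responses on the half-line, and they give no rate for the $o(1)$ term. We have not treated matrix-valued responses, or problems in which every optimal dual solution has an infinite contact set. We also leave open whether $s_N\ge1/N^2$ holds for every $N$; it holds with equality for $N=1$.

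## References

[1] D. Aldous and L. Shepp, *The least variable phase type distribution is Erlang*, Communications in Statistics. Stochastic Models, **3** (1987), 467–473.

[2] E. J. Anderson and P. Nash, "Linear Programming in Infinite-Dimensional Spaces: Theory and Applications", John Wiley & Sons, Chichester, 1987.

[3] R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk, "Statistical Inference under Order Restrictions", John Wiley & Sons, London, 1972.

[4] M. L. Battagliola and O. Peralta, *Least variable matrix-exponential distributions with real spectrum*, arXiv:2608.29143 (2026).

[5] M. L. Battagliola and O. Peralta, *Least-variable harmonic matrix-exponential distributions*, arXiv:2609.14612 (2026).

[6] F. Blanchini and M. Sznaier, *Rational $L^1$ suboptimal compensators for continuous-time systems*, IEEE Transactions on Automatic Control, **39** (1994), 1487–1492.

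[7] H. Bohman, *Approximate Fourier analysis of distribution functions*, Arkiv för Matematik, **4** (1960), 99–157.

[8] J. F. Bonnans and A. Shapiro, "Perturbation Analysis of Optimization Problems", Springer, New York, 2000.

[9] M. A. Dahleh and J. B. Pearson, Jr., *$L^1$-optimal compensators for continuous-time systems*, IEEE Transactions on Automatic Control, **32** (1987), 889–895.

[10] T. Éltető, S. Rácz and M. Telek, *Minimal coefficient of variation of matrix exponential distributions*, 2nd Madrid Conference on Queueing Theory, 2006.

[11] K. Fan, *Minimax theorems*, Proceedings of the National Academy of Sciences of the U.S.A., **39** (1953), 42–47.

[12] J. B. Garnett, "Bounded Analytic Functions", Academic Press, New York, 1981.

[13] K. Glover, J. Lam and J. R. Partington, *Rational approximation of a class of infinite-dimensional systems I: Singular values of Hankel operators*, Mathematics of Control, Signals and Systems, **3** (1990), 325–344.

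[14] G. Horváth, I. Horváth and M. Telek, *High order concentrated matrix-exponential distributions*, Stochastic Models, **36** (2020), 176–192.

[15] S. Ito, S.-Y. Wu, T. J. Shiu and K. L. Teo, *A numerical approach to infinite-dimensional linear programming in $L_1$ spaces*, Journal of Industrial and Management Optimization, **6** (2010), 15–28.

[16] H. C. Lai and S. Y. Wu, *Extremal points and optimal solutions for general capacity problems*, Mathematical Programming, **54** (1992), 87–113.

[17] Y. Ohta, H. Maeda and S. Kodama, *Rational approximation of $L_1$ optimal controllers for SISO systems*, IEEE Transactions on Automatic Control, **37** (1992), 1683–1691.
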